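\documentclass[10pt, conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ab}{\overline{A}}
\newcommand{\gap}{\par\vspace{2mm}}

\title{A short proof of high-probability observability for neural state-space models with distinct eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study observability of neural state-space models by elementary linear algebra. The central result of Gracyk (arXiv:2504.15758, Theorem 4) states that distinct eigenvalues and a kernel condition in Fourier space make such a model observable with high probability. We prove it in two short paragraphs, with one interpolation polynomial and one Gaussian elimination. The original statement names no probability law, and it fails for some laws. We identify the failure event under every law, and we bound its probability by $n\rho^m$ for $n$ states and $m$ outputs when the entries of either the output matrix or the eigenvector matrix have conditional atoms of mass at most $\rho$. Laws with a density have $\rho=0$. The proof does not use the kernel condition, and it also gives the impulse response and Mamba versions of the result. Separately, we determine exactly what the kernel condition says, and we show that any $\lceil n/m\rceil$ frequencies almost surely suffice when there is a density.
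\end{abstract}

\medskip
\noindent\textbf{Key words.} Observability, state-space models, Mamba, eigenvalues, roots of unity, Lagrange interpolation

\tableofcontents

\section{Introduction}

We give a short route to observability for the linear systems inside neural state-space models \cite{s4} and Mamba \cite{mamba}. Such a model evolves a hidden state by a matrix $A$ and reads it through a wide matrix $C$. It is observable if its output determines its initial hidden state.

\gap
Gracyk \cite{gracyk} develops several ways to enforce observability during learning. We take Theorem 4 of that paper as its main theorem, since most of the discussion and experiments concern it. The argument there diagonalizes the Fourier transform of the convolution kernel, argues by a pigeonhole principle that the row spaces at different frequencies should fill the state space, and returns to $A$ through the Hautus lemma. The middle step is a sketch supported by experiments, as the author notes.

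\gap
None of these steps is needed. When the eigenvalues are distinct, a polynomial in $A$ isolates any one eigenvector, so observability fails only if $C$ annihilates an eigenvector. That requires $m$ independent linear equations to hold at once, which is unlikely.

\subsection{Related work}

The ideas in our proof are classical. The eigenvector criterion for distinct eigenvalues is due to Gilbert \cite{gilbert} and is a special case of the Hautus lemma \cite{hautus}. We reprove it with the usual Lagrange formula for a spectral projection. The elimination step is the argument of Odlyzko \cite{odlyzko} for the probability that a random vector lies in a given subspace.

\gap
The closest complete arguments we know are the standard proofs that almost every system is controllable, or dually observable. A Vandermonde version appears in \cite[Appendix B]{russell}, and a recent one for recurrent networks appears in \cite{andrieu}. Over finite fields, Brent, Gao and Lauder \cite{brent} show that a random Krylov space is full with probability approaching one exponentially in the number of starting vectors. For the harder problem in which $A$ has independent discrete entries, see \cite{orourke,luh}. Observability is built into Mamba through canonical forms in \cite{hamdan}. Our supplementary results use the relation between rational and polynomial Krylov spaces, familiar from \cite{ruhe}, and the Schwartz--Zippel argument \cite{schwartz,zippel}. We prove everything that we use.

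\subsection{Contributions}

The paper contains the following results.
\begin{itemize}
\item Theorem 1 proves \cite[Theorem 4]{gracyk} with fewer algebraic hypotheses and an explicit probability model and bound. Its entire proof is Appendix A.
\item Two corollaries give \cite[Theorem 3]{gracyk} and \cite[Theorem 5]{gracyk}. The discrete half of the latter needs a non-aliasing condition.
\item Theorem 2 characterizes the kernel condition. It forces observability when $m=n-1$, and it does not when $m\le n-2$.
\item Theorem 3 proves the row space statement that the pigeonhole argument aims at, with the least possible number of frequencies.
\end{itemize}

\section{Preliminaries}

\subsection{Control theory}

Let $A\in\mathbb{R}^{n\times n}$, $B\in\mathbb{R}^{n\times m}$ and $C\in\mathbb{R}^{m\times n}$ with $1\le m\le n$, and consider
\begin{equation}
\dot h=Ah+Bx,\qquad y=Ch+Dx .
\end{equation}
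For an $n\times n$ matrix $M$, write
\begin{equation}
\mathcal{O}_r(C,M)=\begin{pmatrix}C\\ CM\\ \vdots\\ CM^{r-1}\end{pmatrix}.
\end{equation}
The pair $(C,M)$ is \textit{observable} if $\ker\mathcal{O}_n(C,M)=\{0\}$. For $M=A$, this says that the free output $Ce^{tA}h(0)$ and its first $n-1$ derivatives at $t=0$ determine $h(0)$. We take kernels over $\mathbb{C}$, which does not change the rank of a real matrix.

\subsection{The neural state-space model}

Fix a step $\Delta>0$ and a length $L\ge2$. Suppose $A=V\Lambda V^{-1}$, where $\Lambda=\diag(\lambda_1,\dots,\lambda_n)$ and $V$ has columns $v_1,\dots,v_n$. We assume throughout that no $\lambda_k$ equals $2/\Delta$, so that the discretization of \cite{s4} is defined:
\begin{gather}
\Ab=(I-\tfrac{\Delta}{2}A)^{-1}(I+\tfrac{\Delta}{2}A)=VZV^{-1},\\
Z=\diag(z_1,\dots,z_n),\qquad z_k=\frac{1+\Delta\lambda_k/2}{1-\Delta\lambda_k/2}.
\end{gather}
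A M\"obius map is injective, so distinct $\lambda_k$ give distinct $z_k$. We call \textit{the system} observable if both $(C,A)$ and $(C,\Ab)$ are.

\gap
For $0\le j<L$, put $\omega_j=e^{-2\pi\mathrm{i}j/L}$ and
\begin{align}
\Psi^j&=(I-\omega_jZ)^{-1}(I-Z^L),\\
N_j&=\ker\big(CV\Psi^jV^{-1}\big).
\end{align}
As in \cite{gracyk}, the superscript of $\Psi^j$ is an index. The matrix $CV\Psi^jV^{-1}$ is the $j$-th Fourier coefficient of the sequence $C,C\Ab,\dots,C\Ab^{L-1}$.

\subsection{Matrix setup}

The hypotheses of \cite[Theorem 4]{gracyk} are:
\begin{itemize}
\item[] (H1) $\rank C=m$, and $A=V\Lambda V^{-1}$ has distinct eigenvalues;
\item[] (H2) $A$ is invertible, and every $\Psi^j$ is defined and invertible;
\item[] (H3) $N_{j_1}\not\subseteq N_{j_2}$ whenever $j_1\ne j_2$.
\end{itemize}
We call (H3) the \textit{kernel condition}, and we write (H) for all three together. The conclusion of that theorem is observability with high probability.

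\gap
We record the eigenvectors in a real matrix $R$ with columns $r_1,\dots,r_n$. For real $\lambda_k$, take $v_k=r_k$. For a conjugate pair $\lambda_k,\lambda_l$ with $k<l$, take $v_k=r_k+\mathrm{i}r_l$ and $v_l=r_k-\mathrm{i}r_l$. Under (H1) this only rescales the columns of $V$, which affects no hypothesis. Thus $V=RU$ for an invertible $U$ determined by $\Lambda$. Since $C$ is real,
\begin{equation}\label{eq:real}
Cv_k=0\implies Cr_k=0 .
\end{equation}

\subsection{Probability setup}

In \cite{gracyk}, probability refers to the randomness of learning, and the kernel experiments sample $C$ and $V$. No law is specified. We let the parameters $(C,R,\Lambda)$ be random, so that (H1)--(H3) are events. Invertibility of $R$ is part of (H1).

\gap
We call the parameters \textit{$\rho$-diffuse} if the following holds for $X=C$ or for $X=R$. The entries of $X$ have a fixed ordering $\xi_1,\dots,\xi_d$ such that, given the other two parameters and $\xi_1,\dots,\xi_{i-1}$, the entry $\xi_i$ takes no single value with probability greater than $\rho$.

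\gap
If $C$ or $R$ has a density given the other parameters, this holds with $\rho=0$, however its entries depend on each other. An example is any training procedure whose last step adds independent Gaussian noise to the entries of $C$. Noise that is uniform on $q$ values gives $\rho=1/q$, so finite precision is also covered.

\section{Introductory methods}

For comparison, we recall the two standard ways to treat a matrix $C$ with a density. We use neither in the proof of Theorem 1.

\subsection{The determinant of the observability matrix}

For a row $c$ of $C$, one factors $\mathcal{O}_n(c,A)V$ into a Vandermonde matrix and a diagonal matrix. The Vandermonde formula shows that its determinant is a nonzero polynomial in $c$, and the zero set of such a polynomial has measure zero.

\subsection{The Hautus lemma}

By the Cayley--Hamilton theorem, $\ker\mathcal{O}_n(C,A)$ is invariant under $A$. If it is nonzero, it contains an eigenvector, and so $C$ lies in one of $n$ proper subspaces. Our proof replaces the determinant and the invariant subspace argument by a single identity, equation \eqref{eq:key}. It also treats continuous and discrete laws together.

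\section{Theoretical results}

\subsection{Observability with distinct eigenvalues}

\textbf{Theorem 1.} (i) Let $M=V\diag(\mu_1,\dots,\mu_n)V^{-1}$ with distinct $\mu_k$. Then $(C,M)$ is observable if and only if $Cv_k\ne0$ for every $k$.

(ii) If the parameters are $\rho$-diffuse, then
\begin{equation}\label{eq:main}
\PP\big(\text{(H1), and the system is unobservable}\big)\le n\rho^m .
\end{equation}

\gap
\textit{Remark.} This contains \cite[Theorem 4]{gracyk}. If (H) holds almost surely, the system is observable with probability at least $1-n\rho^m$. More generally, whenever $\PP(\mathrm{H})>0$,
\begin{equation}
\PP(\text{observable}\mid \mathrm{H})\ge 1-\frac{n\rho^m}{\PP(\mathrm{H})},
\end{equation}
and the right side is $1$ for every law with a density. The bound improves as $m$ grows, in line with a remark in \cite{gracyk}.

\gap
\textit{Remark.} Part (i) settles every other choice of law as well. Under (H), the probability of failure equals the probability that $CV$ has a zero column. The conclusion of \cite[Theorem 4]{gracyk} therefore holds for exactly those laws that make a zero column unlikely.

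\gap
\textit{Corollary 1 (losses and the impulse response).} The bound \eqref{eq:main} also holds if (H1) is replaced by the hypotheses of \cite[Theorem 3]{gracyk}, or by those of the loss formulation of \cite[Theorem 4]{gracyk}.

\gap
\textit{Corollary 2 (Mamba).} Suppose the $\lambda_k$ are distinct and the first row of $CV$ has no zero entry. Then $(C,A)$ is observable. So is $(C,e^{\Delta A})$, provided the numbers $e^{\Delta\lambda_k}$ are distinct.

\gap
\textit{Remark.} This is \cite[Theorem 5]{gracyk}. The last proviso is the usual non-aliasing condition, which that paper mentions in its Section III but omits from the statement. It cannot be dropped. For $C=(1\ \ 0)$ and $A=\frac{\pi}{\Delta}\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, the eigenvectors $(1,\pm\mathrm{i})^T$ give $CV=(1\ \ 1)$, but $e^{\Delta A}=-I$.

\subsection{Observability with the Fourier transform: the kernel condition}

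The remaining results are not needed for Theorem 1. They explain the role of the Fourier transform. Let $\nu$ be the number of zero columns of $CV$, so that under (H1) the system is observable exactly when $\nu=0$.

\gap
\textbf{Lemma 1.} Suppose (H1) and (H2). For every set $J$ of $r\ge1$ frequencies,
\begin{equation}
\dim\bigcap_{j\in J}N_j=\dim\ker\mathcal{O}_r(C,\Ab).
\end{equation}

\gap
\textbf{Theorem 2.} Suppose (H1) and (H2). Then (H3) holds if and only if $\nu\le n-m-1$.

\gap
\textit{Remark.} For $m=n-1$, (H) thus implies observability with no randomness at all. For every $m<n$, observability implies (H3). Hence \eqref{eq:main} also bounds the probability that (H1) and (H2) hold while (H3) fails. This proves the Claim sketched inside the proof of \cite[Theorem 4]{gracyk}.

\gap
\textit{Remark.} For $m\le n-2$, some assumption on the law is unavoidable. Take
\begin{equation}\label{eq:example}
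A=-\diag(1,\dots,n),\qquad C=\big(I_m\ \big|\ e_1\ \big|\ 0\big).
\end{equation}
Every $|z_k|<1$ and $\nu=n-m-1\ge1$. So (H) holds, and the system is unobservable. This remains true for any distinct negative eigenvalues, so randomness in $\Lambda$ alone is not enough.

\gap
\textit{Remark.} For $m\le n-2$, the bound \eqref{eq:main} is asymptotically sharp as $\rho\to0$, even under all of (H). Keep $A$ as in \eqref{eq:example}. Let the entries of $C$ be independent, each zero with probability $\rho$ and Gaussian otherwise. With probability $n\rho^m(1-\rho)^{m(n-1)}$, one column is zero and all other entries are Gaussian. In that case $\rank C=m$ and $\nu=1$ almost surely, so (H) holds and observability fails.

\subsection{Observability with few frequencies}

Each frequency contributes $m$ rows, so it can lower the dimension of the common kernel by at most $m$. Typically it does exactly that, until the kernel is trivial.

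\gap
\textbf{Theorem 3.} Let the parameters be $\rho$-diffuse, and let $1\le r\le L$. Outside an event of probability at most $n\rho$, (H1) and (H2) imply that every set $J$ of $r$ frequencies satisfies
\begin{equation}
\dim\bigcap_{j\in J}N_j=\max(n-mr,0).
\end{equation}

\gap
\textit{Remark.} If $\rho=0$ and $mL\ge n$, the rows at any $\lceil n/m\rceil$ frequencies therefore span $\mathbb{C}^n$ almost surely on (H). Fewer frequencies never suffice.

\section{Conclusions and limitations}

High-probability observability follows from distinct eigenvalues and a small amount of randomness in the output matrix or the eigenvectors. The Fourier kernel condition excludes only the extreme case in which eigenvectors span all of $\ker C$.

\gap
We had to supply the probability model, and \eqref{eq:example} shows that some such assumption is necessary. We do not claim that an optimizer without injected noise produces diffuse parameters. As in \cite{gracyk}, the results concern exact rank for time-invariant matrices. They do not address numerical conditioning or input-dependent parameters.

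\onecolumn
\appendix

\subsection{Observability with distinct eigenvalues}

\textbf{Theorem 1.} (i) Let $M=V\diag(\mu_1,\dots,\mu_n)V^{-1}$ with distinct $\mu_k$. Then $(C,M)$ is observable if and only if $Cv_k\ne0$ for every $k$. (ii) If the parameters are $\rho$-diffuse, the probability that (H1) holds and the system is unobservable is at most $n\rho^m$.

\gap
\textit{Proof.} (i) Let $h=\sum_k a_kv_k$ satisfy $CM^ih=0$ for $0\le i<n$. The polynomial $p_k(x)=\prod_{l\ne k}(x-\mu_l)/(\mu_k-\mu_l)$ has degree $n-1$ and satisfies $p_k(M)h=a_kv_k$. Hence
\begin{equation}\label{eq:key}
0=Cp_k(M)h=a_k\,Cv_k .
\end{equation}
If no $Cv_k$ vanishes, then $h=0$. Conversely, if $Cv_k=0$, then $CM^iv_k=\mu_k^iCv_k=0$ for all $i$.

\gap
(ii) Apply (i) to $A$ and $\Ab$. By \eqref{eq:real}, failure under (H1) forces $Cr_k=0$ for some $k$. Condition on the two parameters other than $X$. We may assume that $R$ is invertible if $X=C$, and that $\rank C=m$ if $X=R$, since (H1) fails otherwise. In both cases $Cr_k=0$ is a system of $m$ linearly independent equations in $\xi_1,\dots,\xi_d$. Gaussian elimination, starting from the last variable, expresses $m$ distinct entries as linear functions of the entries before them. Reveal the entries in order. Each of these $m$ entries takes its required value with conditional probability at most $\rho$, so $Cr_k=0$ has probability at most $\rho^m$. Sum over $k$ and average over the conditioning.

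$\square$

\gap
\textit{Proof of Corollary 1.} Both sets of hypotheses require that $\rank C=m$, that $A$ is diagonalizable, and that a certain nonnegative loss vanishes. The first term of that loss vanishes only if the numbers $g(\lambda_1),\dots,g(\lambda_n)$ are pairwise distinct, for a function $g$ that does not depend on the index. The $\lambda_k$ are then distinct, so (H1) holds.

$\square$

\gap
\textit{Proof of Corollary 2.} No $Cv_k$ vanishes. Apply Theorem 1(i) with $\mu_k=\lambda_k$ and with $\mu_k=e^{\Delta\lambda_k}$.

$\square$

\subsection{Observability with the Fourier transform: the kernel condition}

\textbf{Lemma 1.} Suppose (H1) and (H2). For every set $J$ of $r\ge1$ frequencies, $\dim\bigcap_{j\in J}N_j=\dim\ker\mathcal{O}_r(C,\Ab)$.

\gap
\textit{Proof.} We clear denominators. Put
\begin{equation}
q_j(x)=\prod_{l\in J\setminus\{j\}}(1-\omega_lx),\qquad T=(I-\Ab^L)\prod_{l\in J}(I-\omega_l\Ab)^{-1}.
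\end{equation}
By (H2), $T$ is defined and invertible, and $CV\Psi^jV^{-1}=Cq_j(\Ab)T$ for $j\in J$. For $j,l\in J$, the value $q_j(\omega_l^{-1})$ is nonzero exactly when $l=j$. So the $r$ polynomials $q_j$ are a basis of the polynomials of degree less than $r$, and
\begin{equation}
\bigcap_{j\in J}N_j=T^{-1}\bigcap_{j\in J}\ker\big(Cq_j(\Ab)\big)=T^{-1}\ker\mathcal{O}_r(C,\Ab).
\end{equation}

$\square$

\gap
\textbf{Theorem 2.} Suppose (H1) and (H2). Then (H3) holds if and only if $\nu\le n-m-1$.

\gap
\textit{Proof.} The $v_k$ are independent, so $\nu\le\dim\ker C=n-m$. Let $j_1\ne j_2$. By Lemma 1, $\dim N_{j_1}=\dim\ker C$ and $\dim(N_{j_1}\cap N_{j_2})=\dim(\ker C\cap\ker C\Ab)$. Hence $N_{j_1}\subseteq N_{j_2}$ if and only if $\ker C$ is invariant under $\Ab$.

\gap
If $\nu=n-m$, then $\ker C$ is spanned by eigenvectors, so it is invariant. Conversely, if $\ker C$ is invariant, every $h=\sum_ka_kv_k$ in it satisfies $C\Ab^ih=0$ for all $i$. Then \eqref{eq:key} gives $a_k=0$ unless $Cv_k=0$. So the $\nu$ annihilated eigenvectors span $\ker C$, and $\nu=n-m$.

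$\square$

\subsection{Observability with few frequencies}

\textbf{Lemma 2.} Suppose that each $\xi_i$, given $\xi_1,\dots,\xi_{i-1}$, takes no value with probability greater than $\rho$. If $f$ is a nonzero complex polynomial of degree at most $s$, then $\PP(f(\xi_1,\dots,\xi_d)=0)\le s\rho$.

\gap
\textit{Proof.} We follow \cite{schwartz} and induct on $d$. The case $d=0$ is trivial. Let $e$ be the degree of $f$ in $\xi_d$, and let $g(\xi_1,\dots,\xi_{d-1})$ be the coefficient of $\xi_d^e$. Then $g$ is nonzero of degree at most $s-e$, so it vanishes with probability at most $(s-e)\rho$. When it does not vanish, at most $e$ values of $\xi_d$ make $f$ zero. These have conditional probability at most $e\rho$.

$\square$

\gap
\textbf{Theorem 3.} Let the parameters be $\rho$-diffuse, and let $1\le r\le L$. Outside an event of probability at most $n\rho$, (H1) and (H2) imply that $\dim\bigcap_{j\in J}N_j=\max(n-mr,0)$ for every set $J$ of $r$ frequencies.

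\gap
\textit{Proof.} Put $s=\min(n,mr)$ and $W=CV=CRU$. We have $\mathcal{O}_r(C,\Ab)V=\mathcal{O}_r(W,Z)$, a matrix of rank at most $s$. By Lemma 1, it suffices to show that its rank is $s$, and this condition does not depend on $J$.

\gap
Condition on the two parameters other than $X$. As in Theorem 1, we may assume that the $z_k$ are distinct, that $R$ is invertible if $X=C$, and that $\rank C=m$ if $X=R$. The linear map $X\mapsto W$, extended to complex $X$, is then onto $\mathbb{C}^{m\times n}$.

\gap
Partition $\{1,\dots,s\}$ into sets $S_1,\dots,S_m$ of size at most $r$, and let row $i$ of $W_0$ be the indicator vector of $S_i$. For $k\in S_i$, the polynomial $p(x)=\prod_{l\in S_i\setminus\{k\}}(x-z_l)/(z_k-z_l)$ has degree less than $r$, and
\begin{equation}
e_i^TW_0\,p(Z)=e_k^T .
\end{equation}
So the row space of $\mathcal{O}_r(W_0,Z)$ contains $e_1^T,\dots,e_s^T$. Some $s\times s$ minor of $\mathcal{O}_r(W,Z)$ is therefore a nonzero polynomial of degree at most $s$ in the entries of $X$. By Lemma 2, it vanishes with probability at most $s\rho\le n\rho$.

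$\square$

\gap
\textit{Remark.} Lemma 2 also gives the classical statement for a model in which $A$ itself has a density given $C\ne0$. Extend a nonzero row $b_1$ of $C$ to a basis $b_1,\dots,b_n$ of row vectors, and choose $A_0$ with $b_iA_0=b_{i+1}$ for $i<n$. The polynomial $A\mapsto\det\mathcal{O}_n(b_1,A)$ is nonzero at $A_0$, so $(C,A)$ is almost surely observable. Under (H1), Theorem 1(i) gives the same conclusion for $(C,\Ab)$.

\end{document}
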